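\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{Def}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\sNR}{\mathcal{N}_{\rm R}}
\newcommand{\sNNR}{\mathcal{N}_{\rm NR}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\Pavg}{P_{\rm avg}}
\newcommand{\Pmax}{P_{\rm max}}
\newcommand{\Bmax}{B_{\rm max}}
\newcommand{\Rmax}{R_{\rm max}}
\newcommand{\gmax}{\gamma_{\rm max}}
\newcommand{\Ropt}{R^{\rm opt}}

\begin{document}
\title{A Short Proof of Near-Optimal Power Control and Scheduling for Real-Time and Non-Real-Time Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a downlink that carries real-time (RT) packets with one-slot deadlines and buffered non-real-time (NRT) packets, under peak and average power limits. Packets have a fixed length, channel gains are bounded, and arrivals and gains are i.i.d.\ over slots. Ewaisha and Tepedelenlio\u{g}lu gave scheduling and power allocation algorithms for this system. Their main theorem states that, if the constraints are feasible, the algorithms meet them and bring the total NRT throughput within $O(1/\Bmax)$ of the optimum, where $\Bmax$ is the admission threshold. After minor repairs to the printed algorithms, we give a short self-contained proof with the same constant. One argument covers on-off and continuous fading. It uses two elementary inequalities and a telescoping sum, and needs no stationary comparison policy, strong duality or heavy-traffic assumption. A separate argument shows that the guarantees also hold with probability one, even when the feasible constraints have no slack.
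\end{abstract}

\section{Introduction}
A base station that serves both voice or video and ordinary data has to divide its time and energy between packets that expire and packets that can wait. Scheduling under deadlines and delivery ratios was formalized in \cite{HBK}, extended to fading channels in \cite{HK}, and combined with elastic traffic in \cite{JS}. Ewaisha and Tepedelenlio\u{g}lu \cite{ET} added power control. Their algorithms use water-filling for the non-real-time (NRT) users and a Lambert-function rule for the real-time (RT) users. Their main result is a feasibility and throughput guarantee, stated for on-off channels in \cite[Theorem 3]{ET} and for continuous fading in \cite[Theorem 7]{ET}.

The proof in \cite{ET} has two stages. First, six statements (Lemmas 2 and 3 and Theorems 1, 2, 4 and 6) solve a per-slot problem. Second, a Lyapunov drift is compared with that of an optimal policy. This comparison passes from unweighted time averages to averages weighted by time-varying queue lengths, a step that needs justification, and the end of the proof is referred to other work.

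The usual justification is Neely's drift-plus-penalty theory \cite[Ch.~4]{NeelyBook}. The shortest account we know is \cite[Sec.~II]{NeelySimple}. It forms the convex set of mean outcomes of stationary randomized policies, quotes the theorem that the optimum is attained in its closure, compares the algorithm with such policies, and passes to a limit. Huang and Neely \cite{HN} express the drift through the dual function, as we do. They deduce the needed bound on that function from a strong duality theorem, which they prove by convexification and Carath\'eodory's theorem.

The contributions of this paper are the following.
\begin{itemize}
\item We solve the per-slot problem for both channel models by one inequality and one exchange of users (Lemma~\ref{L_slot}). The inequality certifies global optimality, with the peak power limit included.
\item We bound the dual function directly by the throughput of an arbitrary feasible policy (Lemma~\ref{L_dual}). The weights are held fixed while time is averaged, and the queue lengths are substituted only afterwards. Stationary policies, the set of achievable means and the existence of an optimal policy all drop out. The theorem then follows from one telescoping sum (Theorem~\ref{T_main}).
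\item We prove the same guarantees with probability one, assuming only feasibility (Theorem~\ref{T_path}). The general sample-path throughput bound in \cite[Theorem 2]{NeelyAS} assumes a strictly negative drift, which feasibility alone does not provide.
\end{itemize}

The algorithms, the multiplier for the slot length and the exchange idea come from \cite{ET}. Virtual queues and the quadratic drift are standard \cite{NeelyBook}. Lemma~\ref{L_dual} is weak duality, used in the way that the online allocation literature uses it to bound a finite-horizon offline optimum \cite{BLM}. The simplification lies in showing that these tools suffice. The capacity region theorem of \cite{ET} is a separate statement and is not treated here.

Section~\ref{S_model} describes the model and Section~\ref{S_problem} states the problem. Section~\ref{S_alg} contains the algorithm and the whole proof of the main theorem. Section~\ref{S_path} treats sample paths, and Section~\ref{S_concl} concludes.

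\section{System Model}
\label{S_model}
Slots $k=0,1,\dots$ last $T$ seconds each. There is a finite set $\sNR$ of RT users and a finite nonempty set $\sNNR$ of NRT users. Every packet has length $L$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $(\cdot)^+$ is the coordinatewise positive part.

\subsection{Packet Arrival and Channel Model}
In slot $k$, user $i$ has $a_i(k)\in\{0,1\}$ arrivals, with mean $\lambda_i$, and channel gain $\gamma_i(k)\in[0,\gmax]$, where $0<\gmax<\infty$. The \emph{states} $\omega(k)\triangleq(a_i(k),\gamma_i(k))_i$ are i.i.d.\ over slots. In the on-off model, $\gamma_i(k)\in\{0,1\}$ and $\gmax=1$. In the continuous model, the law of the gains is arbitrary. An RT packet is lost unless it is sent in its slot of arrival. An RT user is \emph{eligible} in a slot if $a_i=1$ and $\gamma_i>0$.

\subsection{Service Model}
An \emph{action} in a given state consists of
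\begin{itemize}
\item admissions $r_i\in\{0,a_i\}$ for $i\in\sNNR$;
\item powers $P_i\in[0,\Pmax]$, giving rates $R_i=\log(1+\gamma_iP_i)$;
\item durations $\mu_i\ge0$ with $\sum_i\mu_i\le T$;
\item a set $\sS$ of eligible RT users, with $\mu_iR_i=L$ for $i\in\sS$ and $\mu_i=0$ for $i\in\sNR\setminus\sS$.
\end{itemize}
Requiring $\sum_i\mu_i=T$, as \cite{ET} does, is equivalent, since idle time can go to an NRT user at zero power. We say that a set $\sS$ of eligible users \emph{fits} if it occurs in some action, that is, if $\sum_{i\in\sS}L/\log(1+\gamma_i\Pmax)\le T$.

The NRT buffers start empty and obey
\begin{equation}
Q_i(k+1)=\bigl(Q_i(k)+Lr_i(k)-\mu_i(k)R_i(k)\bigr)^+ .
\label{E_queue}
\end{equation}
In each slot, let $I_i$ be the indicator of $i\in\sS$ and let $p\triangleq\frac1T\sum_i\mu_iP_i$ be the power used. The numbers of NRT packets admitted and delivered are
\[
A\triangleq\sum_{i\in\sNNR}r_i,\qquad
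D\triangleq\frac1L\sum_{i\in\sNNR}\min(\mu_iR_i,\;Q_i+Lr_i).
\]

\section{Problem Formulation}
\label{S_problem}
A \emph{policy} selects an action in every slot. It may be randomized and may even know future states. For a process $v$, write $\overline v(K)\triangleq\frac1K\sum_{k<K}\E v(k)$. A policy is \emph{feasible} if
\begin{align}
\limsup_{K\to\infty}\E Q_i(K)&<\infty, && i\in\sNNR,\label{C_stab}\\
\liminf_{K\to\infty}\overline I_i(K)&\ge\lambda_iq_i, && i\in\sNR,\label{C_qos}\\
\limsup_{K\to\infty}\overline p(K)&\le\Pavg,\label{C_pow}
\end{align}
where $q_i\in[0,1]$ is the required delivery ratio and $\Pavg\ge0$ is the power budget. The optimal throughput is
\[
\Ropt\triangleq\sup_{\text{feasible policies}}\ \limsup_{K\to\infty}\overline D(K).
\]
By \eqref{E_queue}, $\sum_{k<K}(A(k)-D(k))=\frac1L\sum_iQ_i(K)$. Hence
\begin{equation}
\overline A(K)-\overline D(K)\to0\quad\text{whenever \eqref{C_stab} holds.}
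\label{E_AD}
\end{equation}

Three points relate this formulation to \cite{ET}.
\begin{enumerate}
\item The proof in \cite{ET} works with expected averages, as we do here. Its problem statement omits the expectations, and Section~\ref{S_path} covers that reading.
\item We measure all throughputs in delivered packets per slot. In \cite{ET} the service $\mu_iR_i$ is counted, and a heavy-traffic assumption makes it equal to the delivered data. We do not need that assumption.
\item We take the lower limit of the total throughput. This is the sum of the users' long-run rates whenever those rates exist. It cannot be replaced by a sum of per-user lower limits if ties may be broken freely (Appendix~\ref{A_ties}).
\end{enumerate}

\section{The Algorithm for On-Off and Continuous Fading Channels}
\label{S_alg}

\subsection{Virtual Queues and the Per-Slot Score}
To each action attach the vector $z$ with coordinates
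\begin{align*}
z_0&\triangleq p-\Pavg,\\
z_i&\triangleq q_ia_i-I_i, && i\in\sNR,\\
z_i&\triangleq Lr_i-\mu_iR_i, && i\in\sNNR.
\end{align*}
Let $U=(X,Y,Q)$ collect a virtual queue $X$ for power, virtual queues $Y_i$ for the RT users, and the buffers $Q_i$, so that
\begin{equation}
U(0)=0,\qquad U(k+1)=\bigl(U(k)+z(k)\bigr)^+ .
\label{E_U}
\end{equation}
Since $U(k+1)\ge U(k)+z(k)$, every policy satisfies
\begin{equation}
\overline z(K)\le \E U(K)/K\quad\text{coordinatewise.}
\label{E_zU}
\end{equation}
Constraints \eqref{C_qos} and \eqref{C_pow} say exactly that $\limsup_K\overline z_i(K)\le0$ for $i\in\sNR\cup\{0\}$.

Put $\Rmax\triangleq\log(1+\gmax\Pmax)$. Because $(a-b)^2\le a^2+b^2$ for $a,b\ge0$, every action has $\frac12\|z\|^2\le C$, where
\begin{multline*}
C\triangleq\tfrac12\Bigl[\Pmax^2+\Pavg^2+\sum_{i\in\sNR}(q_i^2+1)\\
+|\sNNR|\,(L^2+T^2\Rmax^2)\Bigr].
\end{multline*}
This is the constant $C_1$ of \cite{ET} for on-off channels and $C_2$ for continuous fading.

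Fix $\Bmax>0$ and put $V\triangleq L\Bmax$. Given a vector of weights $u=(X,Y,Q)\ge0$, the \emph{score} of an action is $VA-u\cdot z$. Write $x\triangleq X/T$. Up to terms that do not depend on the action, the score equals $\sum_{i\in\sNNR}(\Bmax-Q_i)Lr_i+\Psi$, where
\begin{equation}
\Psi\triangleq\sum_{i\in\sS}(Y_i-xP_i\mu_i)+\sum_{i\in\sNNR}\mu_i(Q_iR_i-xP_i).
\label{E_Psi}
\end{equation}

\subsection{Solution of the Per-Slot Problem}
For an NRT user, $Q_iR_i-xP_i$ is concave in $P_i$, with derivative $Q_i\gamma_i/(1+\gamma_iP_i)-x$. It is therefore maximized by the water-filling power
\begin{equation}
P_i=\min\bigl((Q_i/x-1/\gamma_i)^+,\Pmax\bigr),
\label{E_water}
\end{equation}
read as $0$ if $\gamma_i=0$, and otherwise as $\Pmax$ if $x=0$. Let $\psi\ge0$ be the largest of these maxima, attained by user $i^*$.

For an eligible RT user and $\theta\ge0$, define the Lambert rate
\begin{equation}
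\rho_i(\theta)\triangleq\min\Bigl(1+W_0\bigl(\tfrac{\theta\gamma_i/x-1}{e}\bigr),\ \log(1+\gamma_i\Pmax)\Bigr),
\label{E_lambert}
\end{equation}
where $W_0$ is the inverse of $w\mapsto we^w$ on $[-1,\infty)$. If $x=0$, the first entry is read as $+\infty$.

\begin{Def}
\label{D_alloc}
Let $\sS$ fit, and let $\theta$ be the least number with $\theta\ge\psi$ and $\sum_{i\in\sS}L/\rho_i(\theta)\le T$. The \emph{Lambert allocation} of $\sS$ serves each $i\in\sS$ at rate $\rho_i(\theta)$ and gives the remaining time to $i^*$ at the power \eqref{E_water}.
\end{Def}

The rates \eqref{E_lambert} are continuous in $\theta$ and reach their caps for large $\theta$. So this least number exists, and either $\theta=\psi$ or no time remains for $i^*$.

\begin{Def}
\label{D_cand}
For on-off channels, list the eligible users in decreasing order of $Y_i$. The \emph{candidates} are the initial segments that fit, including the empty one. For continuous fading, the candidates are the sets $\sS$ that fit and for which no eligible $i\notin\sS$ and $j\in\sS$ have both $Y_i>Y_j$ and $\gamma_i>\gamma_j$.
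\end{Def}

\begin{algorithm}
\caption{Algorithms 1 and 2 of \cite{ET}, in slot $k$}
\label{Alg}
\begin{algorithmic}[1]
\STATE Observe $\omega(k)$ and use the weights $u=U(k)$.
\STATE For $i\in\sNNR$, let $r_i=a_i$ if $Q_i<\Bmax$, and $r_i=0$ if not.
\STATE Among the Lambert allocations of the candidates, use one with the largest $\Psi$.
\STATE Update $U$ by \eqref{E_U}.
\end{algorithmic}
\end{algorithm}

Ties in Algorithm~\ref{Alg} may be broken by any rule that does not use future states. To match the formulas of \cite{ET}, note that $\theta-\psi$ is the multiplier $\phi$ used there. The identity $e^{1+W_0(t/e)}=t/W_0(t/e)$ turns $(e^{\rho_i}-1)/\gamma_i$ into its Lambert power. For on-off channels the common RT rate is $\max(\rho_i(\psi),|\sS|L/T)$, which gives the two cases of \cite[Theorem 1]{ET}, and a longest queue whose channel is on attains $\psi$.

The printed listings in \cite{ET} need four small repairs in order to solve the per-slot problem they are derived from, and we have made them. Sets are compared using the cost $xP_i\mu_i$. The empty set is tried. Sets that do not fit are skipped. Finally, the water level for continuous fading carries the same factor $T$ as for on-off channels.

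\begin{lma}
\label{L_slot}
For every state and every $u\ge0$, Steps 2 and 3 of Algorithm~\ref{Alg} maximize the score over all actions.
\end{lma}
\begin{proof}
Step 2 maximizes $\sum_i(\Bmax-Q_i)Lr_i$, so consider $\Psi$. Fix a set $\sS$ that fits, and take $\theta$ from Definition~\ref{D_alloc}. A second of NRT service contributes at most $\psi\le\theta$ to \eqref{E_Psi}, and $\mu_i=L/R_i$ on $\sS$. Thus every action with RT set $\sS$ satisfies
\begin{equation}
\Psi\le\theta T+\sum_{i\in\sS}\Bigl(Y_i-L\,\frac{\theta+xP_i}{R_i}\Bigr).
\label{E_price}
\end{equation}
The Lambert allocation gives equality, because $\theta=\psi$ or no time remains. It also minimizes each fraction. This is clear if $x=0$. If $x>0$, substitute $P_i=(e^{R_i}-1)/\gamma_i$. The derivative of the fraction in $R_i$ then has the sign of
\[
(R_i-1)e^{R_i}+1-\theta\gamma_i/x,
\]
which increases on $R_i\ge0$ and vanishes at the first entry of \eqref{E_lambert}. So the Lambert allocation is best for $\sS$.

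It remains to find a best set among the candidates. Let $\sS$ be a best set, let $j\in\sS$, and let $i\notin\sS$ be eligible with $\gamma_i\ge\gamma_j$. Serving $i$ in place of $j$ at the same rate takes the same time and no more power, so it adds at least $Y_i-Y_j$ to $\Psi$. For continuous fading, $\sS$ is therefore a candidate. For on-off channels, such exchanges turn $\sS$ into an initial segment without lowering $\Psi$.
\end{proof}

\subsection{Optimality of the Algorithm}
For a deterministic $u\ge0$, define the dual function
\[
g(u)\triangleq\E\Bigl[\max_{\text{actions in state }\omega(0)}(VA-u\cdot z)\Bigr].
\]
Lemma~\ref{L_slot} shows that the maximum is attained and, being given by finitely many explicit allocations, is measurable.

\begin{lma}
\label{L_dual}
If a feasible policy exists, then $g(u)\ge V\Ropt$ for every $u\ge0$.
\end{lma}
\begin{proof}
Fix $u$ and any feasible policy. In each slot its score with weights $u$ is at most the maximum, and $\omega(k)$ has the law of $\omega(0)$. Averaging over slots gives
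\begin{equation}
g(u)\ge V\overline A(K)-u\cdot\overline z(K).
\label{E_avg}
\end{equation}
Every coordinate of $\overline z(K)$ has upper limit at most $0$. For the virtual queues this is \eqref{C_qos} and \eqref{C_pow}, and for the buffers it follows from \eqref{C_stab} and \eqref{E_zU}. With \eqref{E_AD} we get $g(u)\ge V\limsup_K\overline D(K)$. Now take the supremum over feasible policies.
\end{proof}

We can now prove Theorems 3 and 7 of \cite{ET}.

\begin{thm}
\label{T_main}
In either channel model of Section~\ref{S_model}, suppose that a feasible policy exists. Then, for every $\Bmax>0$, Algorithm~\ref{Alg} satisfies \eqref{C_stab}--\eqref{C_pow} and
\begin{equation}
\liminf_{K\to\infty}\overline D(K)\ge\Ropt-\frac{C}{L\Bmax}.
\label{E_main}
\end{equation}
\end{thm}
\begin{proof}
Step 2 keeps $Q_i(k)\le\Bmax+L$, which gives \eqref{C_stab}. Let $\E_k$ denote expectation given the history before slot $k$. That history determines $U(k)$ and is independent of $\omega(k)$. By Lemmas~\ref{L_slot} and~\ref{L_dual},
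\begin{equation}
\E_k\bigl[VA(k)-U(k)\cdot z(k)\bigr]=g(U(k))\ge V\Ropt .
\label{E_key}
\end{equation}
By \eqref{E_U},
\[
\tfrac12\|U(k+1)\|^2\le\tfrac12\|U(k)\|^2+U(k)\cdot z(k)+C.
\]
Take expectations, apply \eqref{E_key}, and sum over $k<K$:
\begin{equation}
\frac{\E\|U(K)\|^2}{2K}\le C+V\bigl(\overline A(K)-\Ropt\bigr).
\label{E_tel}
\end{equation}
The left side is nonnegative, so $\overline A(K)\ge\Ropt-C/V$, and \eqref{E_AD} gives \eqref{E_main}. The right side is at most $C+V|\sNNR|$, so $\E\|U(K)\|=O(\sqrt K)$, and \eqref{E_zU} gives \eqref{C_qos} and \eqref{C_pow}.
\end{proof}

\section{Extension to Sample-Path Averages}
\label{S_path}
The proof of the main theorem is complete. The next result covers the reading of the problem in which averages are taken along a single run.

\begin{thm}
\label{T_path}
Under the hypotheses of Theorem~\ref{T_main}, Algorithm~\ref{Alg} satisfies \eqref{C_qos}, \eqref{C_pow} and \eqref{E_main} with probability one when each $\overline v(K)$ in them is replaced by $\frac1K\sum_{k<K}v(k)$. The numbers $\Ropt$ and $C$ are unchanged.
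\end{thm}
\begin{proof}
See Appendix~\ref{A_path}.
\end{proof}

Nothing is lost by keeping feasibility and $\Ropt$ in their expected form. Suppose that a policy satisfies \eqref{C_stab} and meets the delivery and power constraints with probability one. All the averaged quantities are bounded, so Fatou's lemma shows that the policy is feasible, and that the mean of its sample-path lower throughput is at most $\Ropt$.

\section{Conclusions}
\label{S_concl}
For i.i.d.\ states with bounded gains and feasible constraints, the guarantee of \cite{ET} follows from two inequalities. Inequality \eqref{E_price} prices the time within a slot and shows that the algorithm attains the maximal score. Inequality \eqref{E_avg} shows that the mean maximal score is at least $V\Ropt$ for all weights, and hence for the current queue lengths. The two sides of \eqref{E_tel} then give the throughput bound and the constraints. With an additional argument, the same conclusions hold on almost every sample path.

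\appendices

\section{Proof of Theorem~\ref{T_path}}
\label{A_path}
The constraints are handled by a standard rate stability argument (compare \cite[Theorem 3]{NeelyAS}). For the throughput we replace $\frac12\|U\|^2$ by a potential with bounded increments, namely Huber's function \cite{Huber} of the distance to a cone. Distances to cones are familiar Lyapunov functions in heavy-traffic analysis \cite{ES,MS}. We use two classical facts.
\begin{itemize}
\item \emph{Hoffman's bound} \cite{Hoffman}. For linear forms $\ell_1,\dots,\ell_m$ on $\mathbb R^n$ there is $\kappa<\infty$ such that every $y$ lies within distance $\kappa\max_j\ell_j(y)^+$ of the cone $\{\ell_1\le0,\dots,\ell_m\le0\}$.
\item If $\xi_0,\xi_1,\dots$ are uniformly bounded and each has nonpositive mean given its predecessors, then $\limsup_K\frac1K\sum_{k<K}\xi_k\le0$ almost surely. This follows from Azuma's inequality \cite{Azuma} and the Borel--Cantelli lemma.
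\end{itemize}

\subsubsection{Constraints}
By \eqref{E_tel}, $\sum_n\E\|U(n^2)\|^2/n^4<\infty$, so $U(n^2)/n^2\to0$ almost surely. Since $U$ has bounded increments, $U(K)/K\to0$ almost surely. The inequality $\sum_{k<K}z(k)\le U(K)$ and the strong law for the arrivals now give both constraints.

\subsubsection{Growth of the Dual Function}
The throughput bound is trivial if $\Ropt=0$, so assume $\Ropt>0$. Define
\[
h(y)\triangleq\E\Bigl[\max_{\sS\text{ fits}}\ \sum_{i\in\sNR}y_i(I_i-q_ia_i)\Bigr].
\]
The family of sets that fit takes only finitely many values as the state varies. Hence $h$ is a maximum of finitely many linear forms. Let $w(u)$ be the distance from $u$ to the closed convex cone
\[
\mathcal K\triangleq\{(0,y,0):y\ge0,\ h(y)\le0\}.
\]
We claim that there is $c>0$ such that
\begin{equation}
w(u)\le c\,(1+g(u))
\label{E_growth}
\end{equation}
for all $u=(X,Y,Q)\ge0$ with every $Q_i\le\Bmax+L$.

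Actions that admit nothing and serve only RT users show that $g(u)\ge h(Y)-\Pmax X$. Next, take a feasible policy with $\delta\triangleq\limsup_K\overline D(K)>0$, and delete all NRT admissions and transmissions from its actions. Because $R_i\le\gmax P_i$, this lowers $p(k)$ by at least $LD(k)/(T\gmax)$. It leaves the RT coordinates of $z(k)$ unchanged and makes the NRT coordinates zero. Inequality \eqref{E_avg} holds for any policy, and for the modified one it gives $g(u)\ge\epsilon X$ with $\epsilon\triangleq L\delta/(T\gmax)$. Therefore
\[
X\le g(u)/\epsilon,\qquad h(Y)^+\le(1+\Pmax/\epsilon)\,g(u).
\]
Hoffman's bound gives $w(u)\le X+\kappa h(Y)^++\|Q\|$, and \eqref{E_growth} follows.

\subsubsection{Throughput}
Put $M\triangleq c(1+V\Ropt)$. Let $H(v)\triangleq\frac12\|v\|^2$ for $\|v\|\le M$, and $H(v)\triangleq M\|v\|-\frac12M^2$ otherwise. The gradient of $H$ is the projection onto the ball of radius $M$, so it is $1$-Lipschitz. Let $\pi(u)$ be the point of $\mathcal K$ nearest to $u$, and put $\Phi(u)\triangleq H(u-\pi(u))$. Then $\Phi$ is nonnegative and $M$-Lipschitz, and $\Phi(0)=0$.

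Fix a slot $k$. Write $u=U(k)$, $z=z(k)$, $\pi=\pi(u)=(0,y,0)$ and $s=\min(1,M/w(u))$, with $s=1$ if $w(u)=0$. Since $\pi\ge0$,
\[
w(U(k+1))\le\|(u+z)^+-\pi\|\le\|u+z-\pi\|.
\]
As $H$ increases with the norm, this implies
\[
\Phi(U(k+1))\le H(u-\pi+z)\le\Phi(u)+s\,(u-\pi)\cdot z+C.
\]
We have $\E_k[-\pi\cdot z]\le h(y)\le0$, and $\E_k[u\cdot z]=V\E_kA(k)-g(u)$ by \eqref{E_key}. Moreover $s\,g(u)\ge V\Ropt$. For $s=1$ this is Lemma~\ref{L_dual}, and for $s<1$ inequality \eqref{E_growth} gives $s\,g(u)\ge M/c-1=V\Ropt$. Since also $sA(k)\le A(k)$, the uniformly bounded variables
\[
\xi_k\triangleq\Phi(U(k+1))-\Phi(U(k))-C-V\bigl(A(k)-\Ropt\bigr)
\]
satisfy $\E_k\xi_k\le0$. The second fact above, with $\Phi\ge0$ and $\Phi(0)=0$, yields
\[
\liminf_{K\to\infty}\frac1K\sum_{k<K}A(k)\ge\Ropt-\frac CV
\]
almost surely. The buffers are bounded, so the same holds with $D$ in place of $A$. \qed

\section{Per-User Lower Limits}
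\label{A_ties}
This example shows why \eqref{E_main} concerns the total throughput. Take no RT users and two NRT users with $\lambda_i=1$, whose channels are on independently with probability $1/2$. Let $L=T=1$ and $\Pavg=\Pmax=e-1$, and let $\Bmax\ge2$ be an integer. Then $X\equiv0$, $\Rmax=1$ and $\Ropt=3/4$.

After a transient, a buffer holds $\Bmax-1$ if it was served in the previous slot, and $\Bmax$ otherwise. Suppose that ties favor user 1. Then user 2 is served when only its channel is on, or when both are on and user 1 was just served. The long-run rates satisfy $\nu_2=\frac14+\frac14\nu_1$ and $\nu_1+\nu_2=\frac34$, so $\nu_2=\frac7{20}$.

Now alternate the favored user over epochs whose lengths grow so fast that each dominates all earlier ones. Each user's average rate then has lower limit at most $7/20$. These lower limits sum to at most $7/10$, which is below $3/4-C/\Bmax$ for large $\Bmax$, although the total throughput converges to $3/4$.

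\end{document}
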